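# Wasserstein Fair Classification by Moving the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the result of Jiang et al. (2019) that the Wasserstein-1 distance counts expected prediction changes, so that transport to the barycenter is the least disruptive way to make a score independent of sensitive information. Thresholding a monotonically transported score amounts to thresholding the original score at another point. This one equivalence shows both that the map has the required output distribution and that it is optimal. The proof invokes no theorem of optimal transport, and requires neither differentiable nor invertible distribution functions.

## 1 INTRODUCTION

Decisions about loans, hiring and medical care are often made by comparing a model's score with a threshold. The threshold may be chosen long after training, so a fairness guarantee is more useful if it holds whatever that choice turns out to be.

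Jiang et al. (2019) obtain such a guarantee by giving every demographic group the same score distribution. Their main result, Proposition 1 of their paper, identifies the Wasserstein-1 distance with the average gap between acceptance rates and with the expected fraction of predictions changed by optimal transport. They deduce that the best common distribution is a Wasserstein-1 barycenter. Their proof imports the quantile formula for the distance and transforms it with an integration lemma for inverse functions. The shortest alternative known to us is the classical one (Vallender, 1974; Wu, 2026). It bounds the cost of every coupling and builds an optimal coupling from quantile functions, which must then be turned into a map.

In this paper we keep the classical lower bound and replace everything after it with a single equivalence, Eq. (3). The only analytic tools needed are Tonelli's theorem and the intermediate value theorem. The saving is large relative to the original proof and modest relative to the classical one, which is already short. The ingredients are known, and our contribution is their more economical arrangement. Section 4 makes the comparison precise.

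## 2 STRONG DEMOGRAPHIC PARITY AND PREDICTION CHANGES

Let the sensitive attribute $A$ take values in a finite or countable set $\mathcal A$, with $p_a=\mathbb P(A=a)>0$. A *belief variable* $S$ is a random variable in $\Omega=[0,1]$, and its prediction at threshold $\tau\in\Omega$ is $\mathbf 1_{S>\tau}$. A *post-processing* of $S$ is any belief variable $S'$ on the same probability space. It satisfies *strong demographic parity* (SDP) if it is independent of $A$, that is, if it has the same law in every group.

Two jointly distributed belief variables $X$ and $Y$ give different predictions at $\tau$ with probability

$$\Delta_\tau(X,Y)=\mathbb E\,\big|\mathbf 1_{X>\tau}-\mathbf 1_{Y>\tau}\big| .$$

The thresholds at which they disagree form an interval of length $|X-Y|$. By Tonelli's theorem, the *expected prediction change* under a uniform threshold is therefore

$$\int_0^1\Delta_\tau(X,Y)\,d\tau=\mathbb E|X-Y| . \tag{1}$$

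Since $\mathbb E|Z|\ge|\mathbb E Z|$, we also have

$$\Delta_\tau(X,Y)\ \ge\ \big|\mathbb P(X>\tau)-\mathbb P(Y>\tau)\big| . \tag{2}$$

## 3 OPTIMALITY OF WASSERSTEIN-1 POST-PROCESSING

### 3.1 TRANSPORT TO A GIVEN TARGET

**Preliminary.** Let $S_1,S_2$ be belief variables with laws $\mu_1,\mu_2$. A *coupling* is a pair $(X,Y)$ with these marginal laws, and $\mathcal W_1(\mu_1,\mu_2)$ is the infimum of $\mathbb E|X-Y|$ over couplings. Let $\mathcal T$ be the set of *transportation maps*, the Borel maps $T:\Omega\to\Omega$ for which $T(S_1)$ has law $\mu_2$. Each of them gives a coupling $(S_1,T(S_1))$.

The next statement contains Proposition 1 of Jiang et al. (2019), where both laws are assumed to have densities.

**Proposition 1.** *Suppose that $\mu_1$ has no atoms. Then the minimum in (i) is attained, and each of the following quantities equals $\mathcal W_1(\mu_1,\mu_2)$:*

*(i) $\min_{T\in\mathcal T}\mathbb E|S_1-T(S_1)|$.*

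*(ii) $\mathbb E_{\tau\sim U(\Omega)}\,|\mathbb P(S_1>\tau)-\mathbb P(S_2>\tau)|$, where $U(\Omega)$ is the uniform law.*

*(iii) The expected prediction change under any minimizer $T^*$ in (i), that is, the probability that an independent $\tau\sim U(\Omega)$ falls between $S_1$ and $T^*(S_1)$.*

*Proof.* Let $F$ and $G$ be the cumulative distribution functions (CDFs) of $S_1$ and $S_2$, and take the monotone map

$$T_0(x)=\min\{y\in\Omega: F(x)\le G(y)\}.$$

The minimum exists because $G$ is right-continuous and $G(1)=1$. The map is nondecreasing, hence Borel.

Fix $\tau\in\Omega$. As $F$ is continuous with $F(0)=0$ and $F(1)=1$, there is a largest $c\in\Omega$ with $F(c)=G(\tau)$. Since $F$ and $G$ are nondecreasing,

$$T_0(x)\le\tau\iff F(x)\le G(\tau)\iff x\le c . \tag{3}$$

So applying $T_0$ just moves the threshold from $\tau$ to $c$, and a prediction changes exactly when $\min(\tau,c)<S_1\le\max(\tau,c)$. Hence

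$$\mathbb P(T_0(S_1)\le\tau)=F(c)=G(\tau),\qquad \Delta_\tau(S_1,T_0(S_1))=|F(\tau)-F(c)|=|F(\tau)-G(\tau)| . \tag{4}$$

As $\tau$ was arbitrary, the first identity says that $T_0\in\mathcal T$. The second, together with Eqs. (1) and (2), gives for every coupling $(X,Y)$

$$\mathbb E|X-Y|\ \ge\ \int_0^1|F(\tau)-G(\tau)|\,d\tau\ =\ \mathbb E|S_1-T_0(S_1)| .$$

Thus $T_0$ is optimal among couplings, and so among maps, and its cost is (ii). Finally, (iii) is the mean length of the interval between $S_1$ and $T^*(S_1)$, which is (i). ∎

**Remark 1.** Two CDFs that agree almost everywhere on $\Omega$ are equal, since they are right-continuous and both take the value $1$ at $1$. So (ii) vanishes exactly when $\mu_1=\mu_2$. This recovers the characterization of SDP used by Jiang et al. (2019).

### 3.2 TRANSPORT TO THE BARYCENTER

**Optimal Fair Post-Processing.** Let $\mu_a$ be the law of $S$ given $A=a$, and assume that each $\mu_a$ has a density. Fix a class $\mathcal P$ of admissible target laws on $\Omega$. Jiang et al. (2019) take the laws with a density, but any class will do. A *barycenter* is a minimizer over $\nu\in\mathcal P$ of

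$$B(\nu)=\sum_{a\in\mathcal A}p_a\,\mathcal W_1(\mu_a,\nu).$$

**Proposition 2.** *Let $\bar\mu$ be a barycenter, and let $T_a$ be any optimal map from $\mu_a$ to $\bar\mu$. Then $\bar S=T_A(S)$ satisfies SDP. Its expected prediction change is $B(\bar\mu)$, which is the least possible among post-processings that satisfy SDP and have their law in $\mathcal P$.*

*Proof.* Let $S'$ satisfy SDP and have law $\nu\in\mathcal P$. Given $A=a$, the pair $(S,S')$ is a coupling of $\mu_a$ and $\nu$. By Eq. (1),

$$\int_0^1\Delta_\tau(S,S')\,d\tau=\sum_a p_a\,\mathbb E\big[\,|S-S'|\ \big|\ A=a\big]\ \ge\ B(\nu)\ \ge\ B(\bar\mu).$$

By Proposition 1, the maps $T_a$ exist and have cost $\mathcal W_1(\mu_a,\bar\mu)$. So $\bar S$ has law $\bar\mu$ in every group and makes both inequalities equalities. ∎

**Existence of the Barycenter.** Propositions 1 and 2 complete the proof of the result of Jiang et al. (2019), who take the existence of a barycenter as given. For completeness we include the known median construction (Feldman et al., 2015; Carlier et al., 2023). By Eq. (4), it is optimal at each threshold as well as on average.

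**Lemma 1.** *Let $\mathcal A$ be finite, let $F_a$ be the CDF of $\mu_a$, and set*

$$M(\tau)=\min_{J\subseteq\mathcal A:\ \sum_{a\in J}p_a\ge 1/2}\ \ \max_{a\in J}F_a(\tau).$$

*Then $M$ is the CDF of a law $\bar\mu$ that has a density and minimizes $B$ over all laws on $\Omega$. If $\bar S$ is obtained by the monotone maps to $\bar\mu$, then $\Delta_\tau(S,\bar S)\le\Delta_\tau(S,S')$ for every $\tau\in\Omega$ and every $S'$ satisfying SDP.*

*Proof.* Finite minima and maxima of absolutely continuous CDFs are absolutely continuous CDFs, so $M$ defines a law with a density.

Fix $\tau$. The groups with $F_a(\tau)\le M(\tau)$ include a minimizing $J$, so they have weight at least $1/2$. The groups with $F_a(\tau)\ge M(\tau)$ also have weight at least $1/2$, since otherwise the remaining groups would form an admissible $J$ with a smaller maximum. Moving a distance $d$ from $M(\tau)$ in either direction therefore adds $d$ to the distance from $F_a(\tau)$ for at least half the weight, and removes at most $d$ for the rest. Hence, for every CDF $G$,

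$$\sum_a p_a|F_a(\tau)-M(\tau)|\ \le\ \sum_a p_a|F_a(\tau)-G(\tau)| . \tag{5}$$

Integrating over $\tau$ and applying Proposition 1 shows that $\bar\mu$ minimizes $B$.

Now let $G$ be the CDF of $S'$. The left side of Eq. (5) equals $\Delta_\tau(S,\bar S)$, by Eq. (4) in each group. The right side is at most $\Delta_\tau(S,S')$, by Eq. (2) in each group. ∎

## 4 RELATED WORK

The closest earlier work falls into three strands.

The first consists of proofs of the one-dimensional formula for $\mathcal W_1$. Jiang et al. (2019) start from $\mathcal W_1=\int_0^1|F^{-1}-G^{-1}|$, cited from Rachev and Rüschendorf (1998), which already contains the optimality of monotone transport. Their Appendix C converts this integral into $\int_0^1|F-G|$. It splits the set where $F\neq G$ into countably many intervals and applies an integration formula for inverse functions on each. That lemma assumes differentiable, invertible CDFs, so it excludes some laws with densities, such as the uniform law on $[0,1/2]$. Our proof needs neither the cited formula nor the lemma.

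The shorter classical argument goes back to Dall'Aglio (1956) and Vallender (1974). Recent accounts are given by De Angelis and Gray (2021) and Wu (2026, Appendix A.2). Eqs. (1) and (2) come from this argument. To reach Proposition 1 from them, the classical route takes three further steps:

1. Introduce a uniform variable $U$ and both quantile functions, and check that $(F^{-1}(U),G^{-1}(U))$ is a coupling.
2. Compute the disagreement probabilities of this coupling.
3. Show that the coupling is induced by a map, for instance by proving that $F\circ F^{-1}=\mathrm{id}$ for continuous $F$.

Eq. (3) does the work of all three. No auxiliary coupling is built, so none has to be converted into a map. The map $T_0$ is the usual monotone rearrangement, and the point $c$ is the one used in the standard proof that $F(S_1)$ is uniform (see Santambrogio, 2015, Chapter 2). The economy comes from reading the cost of the map off that same point.

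The second strand connects fairness with group-dependent thresholds, as in Hardt et al. (2016). Closest to our viewpoint are Gaucher et al. (2022). They observe that thresholding a score transported to the Wasserstein-2 barycenter amounts to thresholding ranks within each group. They use this to characterize the most accurate fair classifier, for continuous score laws supported on intervals. We use the same kind of equivalence to prove the transport identity itself.

The third strand describes Wasserstein-1 barycenters on the line. Feldman et al. (2015) repair data using the median of the group quantile functions. Carlier et al. (2023, Section 4) study weighted medians of both quantile functions and CDFs, together with their regularity. The law in Lemma 1 is one of their vertical median selections.

## 5 CONCLUSIONS

We reproved the main result of Jiang et al. (2019) from first principles, including the existence of the optimal map and, for finitely many groups, of the barycenter. Changing an acceptance rate by a given amount forces at least that fraction of predictions to change. Moving the threshold changes exactly that fraction, and the monotone map makes such a move at every threshold at once.

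## References

G. Carlier, E. Chenchene, and K. Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765, 2023.

G. Dall'Aglio. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Annali della Scuola Normale Superiore di Pisa*, 10:35–74, 1956.

M. De Angelis and A. Gray. Why the 1-Wasserstein distance is the area between the two marginal CDFs. arXiv:2111.03570, 2021.

M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

S. Gaucher, N. Schreuder, and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. arXiv:2209.00427, 2022.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, and S. Chiappa. Wasserstein fair classification. In *UAI*, 2019. arXiv:1907.12059.

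S. T. Rachev and L. Rüschendorf. *Mass Transportation Problems*. Springer, 1998.

F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.

Y. Wu. A brief history of Fréchet distances: from curves and probability laws to FID. arXiv:2604.21745, 2026.
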